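\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defa}{Definition}
\newtheorem{ex}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\overline{\beta}}

\title{\LARGE \bf When a Temporal Graph Forces Stability of Friedkin--Johnsen Dynamics: A Path-Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-theoretic stability conditions for the time-varying Friedkin--Johnsen (TVFJ) model use two kinds of data: edges known to have weight at least $w$, and agents known to have stubbornness at least $\epsilon$. We determine when such data force asymptotic stability. We assume $w\Delta<1$, where $\Delta$ is the largest number of known edges entering an agent at one time; the bound $w\Delta\le1$ is automatic. We prove that: (i) all models consistent with the data are stable \emph{if and only if} a weighted count of the temporal paths from stubborn agents to the least exposed agent has an infinite sum over time; (ii) this holds for all such thresholds if and only if the number of disjoint defected temporal graphs of length at most $\delta$ has no exponential bound in $\delta$, which corrects a theorem of Abedinzadeh and Akyol; and (iii) adding path counts over disjoint time windows is an exact test for two agents, while for $n\ge3$ agents it loses a factor of order at most $(\ln u)^{n-3}\log^*u$ on windows of path count $e^{-u}$, and this order is attained when $w<1/2$. Finally, for an arbitrary individual TVFJ model and any $r\in(0,1]$, we give a necessary and sufficient condition for all TVFJ models within distance $r$ of it to be asymptotically stable.
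\end{abstract}

\section{Introduction}
The influence weights of an evolving social network are seldom known exactly. It is more realistic to know that certain ties are strong and that certain agents are stubborn at certain times. One would like to decide from this information whether the network forgets its initial opinions.

In the Friedkin--Johnsen model~\cite{FJ}, each agent mixes the opinions of its neighbors with an innate opinion. When the weights vary in time, we obtain the TVFJ model. Its asymptotic stability is equivalent to asymptotic containment of all opinions in the convex hull of the innate ones~\cite[Lemma~8]{PTCF}.

Abedinzadeh and Akyol~\cite{AA} call a time window a \emph{defected temporal graph} (DTG) if, at one of its layers, every agent has been reached from an $\epsilon$-stubborn agent along edges of weight at least $w$. A DTG of length $\delta$ contracts the state by a factor of at most $1-\epsilon w^\delta$. Their main result~\cite[Theorem~1]{AA} asserts that infinitely many disjoint DTGs imply stability. As stated, this is false (Example~\ref{ex:counter}). What the argument proves is the \emph{length test}: disjoint DTGs of lengths $\delta_q$ give stability if $\sum_q w^{\delta_q}=\infty$.

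The length test discards information in two ways. It keeps one path per agent, and it drops every path that crosses the boundary of a window. We show that these are its only losses. Give a temporal path with $m$ edges the weight $w^m$, and let $\kappa[t]$ be the total weight of the paths from stubborn agents that arrive at time $t$ at the least exposed agent. If the known edges never account for a whole row of the influence matrix, then the data force stability exactly when
\[
\sum_t\kappa[t]=\infty .
\]
The terms of this series are computed by a linear recursion. No self-loops, reciprocity or bounds on window lengths are needed. When the series converges, we construct a model that is consistent with the data and is not stable. Hence no condition based on the same data can do better.

Necessity here refers to the class of all models that share the data. A particular member of the class may be stable for reasons that the data do not record, such as the absence of certain edges. For an individual model, we obtain an exact condition for stability under perturbations of a given size.

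\textbf{Related Work.} Proskurnikov, Tempo, Cao and Friedkin~\cite[Theorem~12]{PTCF} proved stability when DTG-type windows of one fixed length recur infinitely often. Together with~\cite{AA}, this is the closest earlier work. For consensus, Moreau~\cite{Moreau} showed that recurrent connectivity over growing windows is insufficient, and Lorenz~\cite{Lorenz} proved a length test for matrices with positive diagonals. Sufficient conditions in continuous time are given in~\cite{BCGR}, and vanishing stubbornness is studied in~\cite{Ballotta}. Necessary and sufficient conditions for consensus are known under balance assumptions such as cut-balance or double stochasticity~\cite{HT,TN,BM}; see the survey~\cite{PCC}. Those assumptions also restrict weights from above, so they are not comparable with ours. Two of our ingredients are borrowed. The path count is a temporal variant of Katz centrality~\cite{Katz,GPHE}. Placing all unspecified weight on an extreme coordinate is standard for Markov set-chains and imprecise Markov chains~\cite{Hartfiel,CHQ}. We are not aware of an earlier equivalence between such path counts and stability.

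\textbf{Contributions.} The first three results assume $w\Delta<1$, where $\Delta$ is the largest known in-degree.
\begin{itemize}
\item A necessary and sufficient condition for DTG data to force stability, with two-sided decay bounds (Theorem~\ref{thm:main}). It follows from a test for general time-varying lower bounds (Theorem~\ref{thm:floor}).
\item The exact number of DTGs, as a function of their length, that forces stability for all thresholds (Corollary~\ref{cor:count}).
\item An upper bound on the loss caused by cutting time into disjoint windows, of optimal order for $w<1/2$ (Theorem~\ref{thm:window}).
\item An exact robustness test for an arbitrary TVFJ model, which does not assume exponential stability (Theorem~\ref{thm:robust}).
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:not} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:struct} introduces the path counts and proves the basic estimates. Section~\ref{sec:AS} contains the stability criteria, Section~\ref{sec:window} compares them with window-based tests, and Section~\ref{sec:robust} treats perturbations. Section~\ref{sec:concl} lists open cases.

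\section{Preliminaries and Notation}\label{sec:not}
Vectors are bold, $\one$ is the all-ones vector, and inequalities between vectors or matrices are entrywise. We use the norm $\|A\|:=\max_i\sum_j|a_{ij}|$. A nonnegative matrix is substochastic if $\|A\|\le1$. Time intervals consist of integers, and $|J|$ is the number of elements of $J$. The iterated logarithm $\log^*u$ is the number of applications of $\ln$ needed to bring $u$ to a value at most $1$.

\section{Opinion Dynamics Model}\label{sec:model}
Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the set of agents, with expressed opinions $\mathbf x[t]$ and innate opinions $\mathbf s$. The TVFJ model is
\begin{equation}
\mathbf x[t+1]=\Lambda[t]W[t]\mathbf x[t]+(I-\Lambda[t])\mathbf s ,
\label{eq:model}
\end{equation}
where $W[t]$ is row-stochastic and $\Lambda[t]$ is diagonal with entries $\lambda_i[t]\in[0,1]$. The \emph{stubbornness} of agent $i$ is $1-\lambda_i[t]$. We call the step from $t$ to $t+1$ \emph{layer} $t$, and write
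\[
P[t]:=\Lambda[t]W[t],\qquad \Phi(t,\tau):=P[t-1]\cdots P[\tau],
\]
with $\Phi(\tau,\tau)=I$. Every sequence of substochastic matrices arises in this way, with $\lambda_i[t]$ equal to the $i$th row sum of $P[t]$.

\begin{defa}[Asymptotic Stability]
The model~\eqref{eq:model} is asymptotically stable (AS) if $\lim_{t\to\infty}\|\Phi(t,\tau)\|=0$ for every $\tau\ge0$.
\end{defa}

\section{Temporal Network Structure}\label{sec:struct}
We first isolate the information on which a DTG certificate depends.

\begin{defa}[Pattern]
A pattern $\mathcal H$ specifies, for each layer $t$, a set $\mathcal S[t]\subseteq\mathcal V$ of marked agents and a set $\mathcal N_i[t]\subseteq\mathcal V$ of marked in-neighbors of each agent $i$. These sets may be empty. A model \emph{contains} $\mathcal H$ at thresholds $\epsilon,w\in(0,1)$ if, for all $t$,
\[
\lambda_i[t]\le1-\epsilon\ \ (i\in\mathcal S[t]),\qquad w_{ij}[t]\ge w\ \ (j\in\mathcal N_i[t]).
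\]
The pattern is \emph{stabilizing} at $(\epsilon,w)$ if all such models are AS.
\end{defa}

Let $\Delta:=\max\{1,\max_{i,t}|\mathcal N_i[t]|\}$. If some model contains $\mathcal H$, then $w\Delta\le1$. In statements about stabilizing patterns we exclude the case of equality.

\begin{asm}\label{asm}
The threshold $w$ satisfies $\rho:=w\Delta<1$.
\end{asm}

Define the \emph{path counts} by $\kappa_i(\tau,\tau)=0$ and
\begin{equation}
\kappa_i(t+1,\tau)=
\begin{cases}
1,& i\in\mathcal S[t],\\
w\sum_{j\in\mathcal N_i[t]}\kappa_j(t,\tau),& i\notin\mathcal S[t].
\end{cases}
\label{eq:kappa}
\end{equation}
Thus $\kappa_i(t,\tau)$ counts the paths that start at a marked agent in a layer of $[\tau,t)$, use one marked edge in each later layer up to $t-1$, meet no further marked agent, and end at $i$. A path with $m$ edges has weight $w^m$. Put
\[
\kappa(t,\tau):=\min_i\kappa_i(t,\tau),\qquad \kappa[t]:=\kappa(t,0).
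\]

\begin{defa}[Defected Window]
The \emph{strength} of a window $I=[\tau,t)$ is $\kappa(I):=\kappa(t,\tau)$. The window is \emph{defected} if $\kappa(I)>0$.
\end{defa}

Being defected does not depend on the value of $w$ in~\eqref{eq:kappa}. If the pattern marks all $\epsilon$-stubborn agents of a model and all its edges of weight at least $w$, then a DTG of~\cite{AA} is an interval with a defected initial segment.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{asm}, all path counts lie in $[0,1]$, a defected window $I$ has $\kappa(I)\ge w^{|I|-1}$, and
\begin{equation}
0\le\kappa[t]-\kappa(t,\tau)\le\rho^{t-\tau}\qquad(t\ge\tau).
\label{eq:forget}
\end{equation}
\end{lem}
\begin{proof}
The first claim follows from~\eqref{eq:kappa} by induction. The second holds because a path in $I$ has at most $|I|-1$ edges. The differences $\kappa_i(t,0)-\kappa_i(t,\tau)$ lie in $[0,1]$ at $t=\tau$. By~\eqref{eq:kappa} they stay nonnegative, and each layer multiplies their maximum by at most $\rho$.
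\end{proof}

It is convenient to prove the main estimates for arbitrary lower bounds.

\begin{defa}[Floor]
A floor is a sequence of nonnegative matrices $L[t]$ and vectors $\mathbf e[t]$ with
\[
\mathbf f[t]:=\one-\mathbf e[t]-L[t]\one\ge\mathbf 0 .
\]
A model is \emph{compatible} with the floor if $P[t]\ge L[t]$ and $1-\lambda_i[t]\ge e_i[t]$ for all $i,t$. The floor is \emph{stabilizing} if all compatible models are AS.
\end{defa}

Let $\lb[t]$ and $\ub[t]$ be the smallest and largest entries of $\one-L[t]\one=\mathbf e[t]+\mathbf f[t]$, so that $\|L[t]\|=1-\lb[t]$. The \emph{exposure} of a floor is defined by
\[
\mathbf h(\tau,\tau)=\mathbf 0,\qquad \mathbf h(t+1,\tau)=L[t]\mathbf h(t,\tau)+\mathbf e[t].
\]
Its entries lie in $[0,1]$. Put $\eta(t,\tau):=\min_ih_i(t,\tau)$ and $\eta[t]:=\eta(t,0)$. The next lemma lets every time contribute to the contraction, even though the paths ending at different times overlap.

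\begin{lem}\label{lem:upper}
Every compatible model satisfies, for $T>\tau$,
\[
\|\Phi(T,\tau)\|\le\exp\Big(-\sum_{t=\tau+1}^{T}\lb[t]\,\eta(t,\tau)\Big).
\]
\end{lem}
\begin{proof}
Let $\mathbf v[t]=\Phi(t,\tau)\one$ and $M_t=\max_iv_i[t]=\|\Phi(t,\tau)\|$. The sequence $M_t$ is nonincreasing, and we may assume $M_T>0$. The matrix $P[t]-L[t]$ is nonnegative and $(P[t]-L[t])\one\le\mathbf f[t]$. Hence
\begin{equation}
\mathbf v[t+1]\le L[t]\mathbf v[t]+M_t\mathbf f[t].
\label{eq:step}
\end{equation}
Put $\mathbf y[t]=\one-\mathbf v[t]/M_t\in[0,1]^n$ and $m_t=1-M_{t+1}/M_t\ge0$. Dividing~\eqref{eq:step} by $M_t$ gives
\[
(1-m_t)(\one-\mathbf y[t+1])\le\one-\mathbf e[t]-L[t]\mathbf y[t],
\]
and therefore $\mathbf y[t+1]\ge L[t]\mathbf y[t]+\mathbf e[t]-m_t\one$. By induction, $\mathbf h(t,\tau)-\mathbf y[t]\le\zeta_t\one$ for $\tau\le t\le T$, where
\[
\zeta_\tau=0,\qquad\zeta_{t+1}=(1-\lb[t])\zeta_t+m_t .
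\]
Some entry of $\mathbf y[t]$ is zero, so $\eta(t,\tau)\le\zeta_t$. Summing the recursion for $\zeta_t$ yields
\[
\sum_{t=\tau}^{T-1}m_t=\zeta_T+\sum_{t=\tau}^{T-1}\lb[t]\zeta_t\ge\sum_{t=\tau+1}^{T}\lb[t]\eta(t,\tau).
\]
The claim follows from $M_T=\prod_{t=\tau}^{T-1}(1-m_t)$.
\end{proof}

\begin{lem}\label{lem:lower}
For every floor and every $\tau$, there is a compatible model such that, for all $T>\tau$,
\begin{align}
\|\Phi(T,\tau)\|&\ge\prod_{t=\tau+1}^T\big(1-\eta(t,\tau)\big),\label{eq:low1}\\
\|\Phi(T,\tau)\|&\ge1-\eta(T,\tau)-\sum_{t=\tau}^{T-1}\ub[t]\,\eta(t,\tau).\label{eq:low2}
\end{align}
\end{lem}
\begin{proof}
Keep the notation $\mathbf v[t]$, $M_t$. Obtain $P[t]$ by adding $\mathbf f[t]$ to one column $j$ of $L[t]$. For $t<\tau$ take any $j$, and for $t\ge\tau$ take a $j$ with $v_j[t]=M_t$. This model is compatible, and~\eqref{eq:step} holds with equality. We also have
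\[
\one-\mathbf h(t+1,\tau)=L[t]\big(\one-\mathbf h(t,\tau)\big)+\mathbf f[t].
\]

Suppose $\mathbf v[t]\ge M_t(\one-\mathbf h(t,\tau))$, as is true for $t=\tau$. Then $\mathbf v[t+1]\ge M_t(\one-\mathbf h(t+1,\tau))$. This continues the induction, since $M_t\ge M_{t+1}$. It also gives $M_{t+1}\ge M_t(1-\eta(t+1,\tau))$, which proves~\eqref{eq:low1}.

Next let $c_t=\sum_{u=\tau}^{t-1}\ub[u]\eta(u,\tau)$, and suppose $\mathbf v[t]\ge\one-\mathbf h(t,\tau)-c_t\one$, as is true for $t=\tau$. Then $M_t\ge1-\eta(t,\tau)-c_t$, so
\begin{align*}
\mathbf v[t+1]&\ge\one-\mathbf h(t+1,\tau)-c_t(\one-\mathbf e[t])-\eta(t,\tau)\mathbf f[t]\\
&\ge\one-\mathbf h(t+1,\tau)-c_{t+1}\one .
\end{align*}
Induction gives~\eqref{eq:low2}.
\end{proof}

\section{Asymptotic Stability of the TVFJ Model}\label{sec:AS}
We begin by showing that recurrence of DTGs is not sufficient, even with fixed thresholds. The mechanism is that of Moreau's example for consensus~\cite{Moreau}.

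\begin{ex}\label{ex:counter}
Let $n=2$, and divide time into blocks $q=1,2,\dots$. Block $q$ starts with a layer in which $\Lambda=\mathrm{diag}(\frac12,1)$ and $W=I$. It continues with $q$ layers $W_1$ and one layer $W_2$, all with $\Lambda=I$, where
\[
W_1=\begin{bmatrix}1/2&1/2\\0&1\end{bmatrix},\qquad
W_2=\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix}.
\]
Each block is a DTG with $\epsilon=w=\frac12$: agent~1 is stubborn at the start, keeps its self-loop, and influences both agents at the end. Block $q$ maps $\one$ successively to
\[
(\tfrac12,1)^\top,\qquad(1-2^{-q-1},1)^\top,\qquad(1-2^{-q-2})\one .
\]
Thus $\|\Phi(t,0)\|\ge\prod_{q\ge1}(1-2^{-q-2})\ge\frac34$ for all $t$, contrary to~\cite[Theorem~1]{AA}.
\end{ex}

The correct condition measures how much stubborn influence arrives. We state it first for floors.

\begin{thm}\label{thm:floor}
A floor is stabilizing if $\sum_t\lb[t]\eta[t]=\infty$, and it is not stabilizing if $\sum_t\ub[t]\eta[t]<\infty$. In particular, if $\ub[t]\le K\lb[t]$ for some constant $K$ and all $t$, then the first condition is necessary and sufficient.
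\end{thm}
\begin{proof}
Since $\mathbf h(t,0)-\mathbf h(t,\tau)=L[t-1]\cdots L[\tau]\mathbf h(\tau,0)$,
\[
0\le\eta[t]-\eta(t,\tau)\le\prod_{u=\tau}^{t-1}(1-\lb[u]).
\]
After multiplication by $\lb[t]$, the right side telescopes, and its sum over $t\ge\tau$ is at most $1$. If the first series diverges, then so does $\sum_t\lb[t]\eta(t,\tau)$ for every $\tau$, and Lemma~\ref{lem:upper} gives stability.

Now let $\sum_t\ub[t]\eta[t]<\infty$. If $\sum_t\ub[t]=\infty$, then $\liminf_t\eta[t]=0$. If $\sum_t\ub[t]<\infty$, we use $\eta(T,\tau)\le\sum_{t\ge\tau}\ub[t]$, which follows from $\mathbf e[t]\le\ub[t]\one$. In either case, for a sufficiently large $\tau$, both terms subtracted in~\eqref{eq:low2} are at most $\frac14$ for infinitely many $T$. The model of Lemma~\ref{lem:lower} is then not AS.
\end{proof}

The comparability condition holds whenever $\sup_t\|L[t]\|<1$. It also allows weights and stubbornness that vanish over time. For patterns we obtain our main result.

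\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, a pattern $\mathcal H$ is stabilizing at $(\epsilon,w)$ if and only if
\begin{equation}
\sum_{t=1}^\infty\kappa[t]=\infty .
\label{eq:criterion}
\end{equation}
Moreover, let $M(T,\tau)$ be the largest value of $\|\Phi(T,\tau)\|$ among the models containing $\mathcal H$, and let $\bar\epsilon:=\epsilon/(1-(1-\epsilon)\rho)<1$. Then
\begin{align*}
M(T,\tau)&\le\exp\Big(-(1-\rho)\epsilon\sum_{t=\tau+1}^T\kappa(t,\tau)\Big),\\
M(T,\tau)&\ge\prod_{t=\tau+1}^T\big(1-\bar\epsilon\,\kappa(t,\tau)\big).
\end{align*}
\end{thm}
\begin{proof}
Define a floor by $e_i[t]=\epsilon$ for $i\in\mathcal S[t]$ and $\ell_{ij}[t]=(1-e_i[t])w$ for $j\in\mathcal N_i[t]$, with all other entries zero. Then $1-\rho\le\lb[t]\le\ub[t]\le1$.

A compatible model contains $\mathcal H$, because $\lambda_iw_{ij}\ge(1-e_i)w$ and $\lambda_i\le1-e_i$ imply $w_{ij}\ge w$. Conversely, take a model that contains $\mathcal H$ and raise each $\lambda_i[t]$ to $1-e_i[t]$. The result is compatible, and no entry of $\Phi$ decreases. So the floor and the pattern have the same worst-case norms, and one is stabilizing exactly when the other is.

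We claim that
\[
\epsilon\,\kappa_i(t,\tau)\le h_i(t,\tau)\le\bar\epsilon\,\kappa_i(t,\tau).
\]
This holds at $t=\tau$. If it holds at $t$ and $i\notin\mathcal S[t]$, it holds at $t+1$ because $h_i$ and $\kappa_i$ obey the same linear update. If $i\in\mathcal S[t]$, then $\kappa_i(t+1,\tau)=1$ and
\[
\epsilon\le h_i(t+1,\tau)\le\epsilon+(1-\epsilon)\rho\bar\epsilon=\bar\epsilon .
\]
The assertions now follow from Theorem~\ref{thm:floor}, Lemma~\ref{lem:upper} and~\eqref{eq:low1}.
\end{proof}

Condition~\eqref{eq:criterion} does not involve $\epsilon$. The dependence on $w$ can be removed as well. Let $\nu(\delta)\in\{0,1,\dots,\infty\}$ be the largest number of pairwise disjoint defected windows of length at most $\delta$, and put
\[
\Gamma:=\limsup_{\delta\to\infty}\nu(\delta)^{1/\delta}.
\]

\begin{cor}\label{cor:count}
Under Assumption~\ref{asm}, $\mathcal H$ is stabilizing if $w\Gamma>1$ and is not stabilizing if $w\Delta\Gamma<1$. Consequently, it is stabilizing for all $\epsilon\in(0,1)$ and $w\in(0,1/\Delta)$ if and only if $\Gamma=\infty$.
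\end{cor}
\begin{proof}
Disjoint windows have distinct right endpoints. By Lemma~\ref{lem:basic}, $\sum_t\kappa[t]\ge\nu(\delta)w^{\delta-1}$ for every $\delta$. So the series diverges if $w\Gamma>1$.

If $\kappa[t]>0$, let $\delta$ be the length of the shortest defected window ending at $t$. Then $\kappa(t,t-\delta+1)=0$, and~\eqref{eq:forget} gives $\kappa[t]\le\rho^{\delta-1}$. At most $\delta\nu(\delta)$ times have a given $\delta$, because those in one residue class modulo $\delta$ have disjoint windows. Hence
\[
\sum_t\kappa[t]\le\sum_\delta\delta\,\nu(\delta)\rho^{\delta-1},
\]
which is finite if $\rho\Gamma<1$.
\end{proof}

\begin{rem}
The hypothesis of~\cite[Theorem~12]{PTCF} is that $\nu(\delta)=\infty$ for some $\delta$. The hypothesis of~\cite[Theorem~1]{AA} only gives $\nu(\delta)\to\infty$. The exact condition $\Gamma=\infty$ lies between them.
\end{rem}

For a fixed $w$, Theorem~\ref{thm:main} contains the length test by Lemma~\ref{lem:basic}. It can allow much longer windows.

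\begin{ex}\label{ex:core}
Let $n=m+1$, $\mathcal C=\{1,\dots,m\}$ and $mw<1$. Divide time into blocks of lengths $\delta_q\ge2$. The agents of $\mathcal C$ are marked in the first layer of each block, and $\mathcal N_i[t]=\mathcal C$ for all $i\in\mathcal C$ and all $t$. Let $\mathcal N_n[t]=\mathcal C$ in the last layer of each block, and $\mathcal N_n[t]=\{n\}$ otherwise.

At the end of block $q$ we have $\kappa=(mw)^{\delta_q-1}$. After $j<\delta_{q+1}$ further layers, agent $n$ shows that $\kappa\le w^j(mw)^{\delta_q-1}$. So the pattern is stabilizing if and only if $\sum_q(mw)^{\delta_q}=\infty$. For $\delta_q=2+\lceil c\ln q\rceil$, this means $c\le1/\ln(1/(mw))$. Every defected window contains a whole block, so the length test needs $c\le1/\ln(1/w)$. For $m=10$ and $w=0.099$, these limits are about $99.5$ and $0.43$.
\end{ex}

\section{Limits of Window-Based Certificates}\label{sec:window}
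In Example~\ref{ex:core} it would be enough to keep the windows and use their strengths in place of $w^{\delta_q}$. By~\eqref{eq:forget} and Theorem~\ref{thm:main}, disjoint windows with $\sum_q\kappa(I_q)=\infty$ always certify stability. We now determine how far this test is from being necessary.

For $u\ge3$, let $g_1(u):=1$ and $g_k(u):=(\ln u)^{k-2}\log^*u$ for $k\ge2$. For $a\in(0,1]$, put
\[
G(a):=g_{n-1}\big(3+\ln(1/a)\big),\qquad D(a):=\Big\lceil\frac{\ln(2/a)}{\ln(1/\rho)}\Big\rceil .
\]
Both functions are nonincreasing and at least $1$. In this section Assumption~\ref{asm} is in force, and $C,c$ denote positive constants that depend only on $n$, $w$ and $\Delta$. We call $\kappa_i(t,0)$ the \emph{value} of the \emph{node} $(i,t)$.

\begin{lem}\label{lem:local}
If $J$ is an interval with $|J|\le D(a)$ and $\kappa[t]\le a$ for all $t\in J$, then $\sum_{t\in J}\kappa[t]\le C\,aG(a)$.
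\end{lem}
\begin{proof}
If $a\ge w^2$, then $|J|\le C$ and the claim is immediate. Otherwise, after splitting $J$ into at most $C$ intervals, we may assume $aw^{-|J|}<1$.

A node with value in $(0,1)$ comes from the second case of~\eqref{eq:kappa}. Fix as its \emph{parent} a marked in-neighbor of largest value at the preceding time. The value of the node is between $w$ and $\rho$ times that of its parent.

\smallskip\noindent\emph{Step 1: reduction to counting.}
Call a node \emph{marginal} if its value is in $(a,a/w]$. Call a time marginal if it has such a node, and let $\mu(Q)$ be the number of marginal times in an interval $Q$. Let $t\in J$ and $\kappa[t]>0$. Follow parents from a node of value $\kappa[t]$ until the value first exceeds $a$. This happens at a marginal time $u<t$, and $\kappa[t]\le a\rho^{t-u-1}$. Each marginal $u\in J$ therefore accounts for at most $a/(1-\rho)$ of the sum, and so do all $u<\min J$ together. Thus
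\begin{equation}
\sum_{t\in J}\kappa[t]\le\frac{a\,(1+\mu(J))}{1-\rho}.
\label{eq:marg}
\end{equation}

For $Q=[t_0,t]\subseteq J$, call a node at time $u\in Q$ \emph{$Q$-active} if its value is in $(a,aw^{-(t-u+1)}]$. Such values are below $1$. Marginal nodes in $Q$ are active. If a node at a time $u>t_0$ is active, then its parent is active, and each of its marked in-neighbors is active or has value at most $a$.

The \emph{width} of $Q$ is the largest number of $Q$-active nodes at one time. It does not increase on passing to a subinterval. Since $\kappa\le a$ on $J$, the width of $J$ is at most $n-1$. By~\eqref{eq:marg} and the bound $g_{n-1}(3+D(a))\le CG(a)$, it suffices to prove that
\begin{equation}
\mu(Q)\le Cg_k(3+|Q|)\quad\text{if $Q$ has width at most $k$},
\label{eq:width}
\end{equation}
for $1\le k\le n-1$. Note that $\mu(Q)=0$ if the width is zero.

\smallskip\noindent\emph{Step 2: lowering the width.}
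Shortening $Q$, we may assume that its last time $t$ is marginal. Call the chain of parents of a marginal node at time $t$ the \emph{spine}. At each $u\in Q$ the spine node is $Q$-active and has value $X_u>a\rho^{-(t-u)}$.

Put $R=\ln w/\ln\rho\ge1$, and let $Q'=[t_0',t']\subseteq Q$ satisfy $R|Q'|\le t-t'$. The value of a $Q'$-active node is at most $aw^{-|Q'|}\le a\rho^{-(t-t')}$. So no spine node is $Q'$-active, and $Q'$ has width at most $k-1$.

Starting from $t'=t-\lceil R\rceil$ and moving left, take consecutive intervals of lengths $\lfloor(t-t')/R\rfloor$, the last one cut off at $t_0$. Each full interval multiplies the distance to $t$ by at least $1+1/(2R)$. Hence at most $C\ln(3+|Q|)$ of them cover all but $\lceil R\rceil$ times of $Q$. This proves~\eqref{eq:width} for $k=1$, and reduces each case $k\ge3$ to the case $k-1$.

\smallskip\noindent\emph{Step 3: width two.}
Let $u_1<u_2$ be marginal times in $Q$ with $u_2-u_1\ge R$ and $t-u_2\ge R$. Consider the chain of parents of a marginal node at time $u_2$, and denote its values by $Y_u$. At time $u_1$, this chain and the spine are both active, with values above $a\rho^{-R}=a/w$. There are at most two active nodes at that time, and one is marginal. So the chains coincide at $u_1$. They differ at $u_2$, where $X_{u_2}>a/w\ge Y_{u_2}$.

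Let $u_0$ be the last time at which they coincide. Then $X_{u_0+1}/Y_{u_0+1}\le\rho/w=\Delta$. For $u_0<u<u_2$ the two chains occupy both active nodes. Hence every marked in-neighbor of the spine node at time $u+1$, except its parent, has value at most $\max\{Y_u,a\}=Y_u$. This gives
\[
X_{u+1}\le w(X_u+\Delta Y_u),\qquad Y_{u+1}\ge wY_u .
\]
The ratio $X_u/Y_u$ thus grows by at most $\Delta$ per layer, and
\[
w\rho^{-(t-u_2)}<X_{u_2}/Y_{u_2}\le\Delta\,(t-u_1).
\]
Therefore $t-u_2\le C\ln(t-u_1)$.

Take every $\lceil R\rceil$th marginal time. Their distances to $t$ are decreasing integers with $d_{j+1}\le C\ln d_j$ as long as $d_{j+1}\ge R$. Above a constant, two such steps reduce $d$ to at most $\ln d$. So there are at most $C\log^*(3+|Q|)$ of them, which is~\eqref{eq:width} for $k=2$.
\end{proof}

The next construction attains this order using one layer of stubbornness.

\begin{lem}\label{lem:block}
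Let $n\ge3$ and $w<1/2$. For every sufficiently small $a>0$, there is a finite block of layers with $|\mathcal N_i[t]|\le2$ and the following properties. Agents are marked only in its first layer, and its last layer has no marks. Throughout the block $\kappa[t]\le a$, and $\kappa[t]>wa$ at $cG(a)$ or more times.
\end{lem}
\begin{proof}
Call agents $1,\dots,n-1$ \emph{workers}, and mark them in the first layer. Agent $n$ has no marked in-neighbors except where stated, so that normally $\kappa[t]=0$.

Write a positive value at time $t$ as $aw^{t-\theta}$, and call the real number $\theta$ its \emph{deadline}. Agent $i$ \emph{copies} $j$ in layer $t$ if $\mathcal N_i[t]=\{j\}$; it then inherits the deadline of $j$. Workers copy themselves unless stated otherwise. Suppose that at time $\lceil\theta\rceil-1$ the smallest deadline of a worker is $\theta$. If agent $n$ copies that worker, then $\kappa[\lceil\theta\rceil]\in(wa,a]$. We call this a \emph{hit}. It is the only use of agent $n$.

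Let $V_k(\sigma)$ be the largest number with the following property. Whenever $k$ workers share a deadline $\theta\ge t+\sigma$ at the current time $t$, and all other workers have deadlines at least $\theta+\sigma$, the $k$ workers can produce $V_k(\sigma)$ hits and finish by time $\theta+\sigma$, while the others copy themselves. Only marked sets of size at most two are allowed. The function $V_k$ is nonnegative and nondecreasing. We show that $V_k(\sigma)\ge cg_k(\sigma)$ for $2\le k\le n-1$ and large $\sigma$. Label the $k$ workers $1,\dots,k$.

\smallskip\noindent\emph{Case $k=2$.}
For $\lfloor\sigma\rfloor-1$ layers, set $\mathcal N_1=\{1,2\}$. Each layer adds $1$ to the ratio of the values of workers 1 and 2. So worker 1 obtains the deadline $\theta'=\theta+\log_{1/w}\lfloor\sigma\rfloor$. Make a hit at time $\lceil\theta\rceil$ with worker 2, and then let worker 2 copy worker 1. The time is now at most $\theta+2$, and both have deadline $\theta'$. Put $\sigma'=\log_{1/w}\lfloor\sigma\rfloor-2$. For large $\sigma$ we have $\theta'+\sigma'\le\theta+\sigma$, and so
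\[
V_2(\sigma)\ge1+V_2(\sigma')\ge1+V_2(\ln\ln\sigma).
\]
It follows that $V_2(\sigma)\ge\frac12\log^*\sigma-C$.

\smallskip\noindent\emph{Case $k\ge3$.}
Put $b=\log_{1/w}2\in(0,1)$ and $\sigma'=b\sigma/6$. For $\lfloor\sigma/2\rfloor$ layers, set $\mathcal N_1=\mathcal N_2=\{1,2\}$. Each layer adds $b$ to the deadlines of these two workers, which become
\[
\theta'\in[\theta+3\sigma'-1,\ \theta+3\sigma'].
\]
Next let worker 2 copy worker 3. For large $\sigma$, workers $2,\dots,k$ now share the deadline $\theta$, which is at least $\sigma'$ ahead, and $\theta'\ge\theta+\sigma'$. They can therefore produce $V_{k-1}(\sigma')$ hits by time $\theta+\sigma'$. Then let them copy worker 1. The common deadline $\theta'$ is at least $2\sigma'-2\ge\sigma'$ ahead, and $\theta'+\sigma'\le\theta+\sigma$. Hence
\[
V_k(\sigma)\ge V_{k-1}(\sigma')+V_k(\sigma').
\]
Iterating while the argument is at least $\sqrt\sigma$ gives $V_k(\sigma)\ge c\,(\ln\sigma)V_{k-1}(\sqrt\sigma)$. The claimed bound follows by induction on $k$.

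\smallskip
After the first layer all workers have value $1$, so their common deadline is $\log_{1/w}(1/a)$ ahead. They can thus produce $cG(a)$ hits. We close the block with a layer without marks.
\end{proof}

\begin{thm}\label{thm:window}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] Every stabilizing pattern has pairwise disjoint defected windows $I_q$ with $\sum_q\kappa(I_q)\,G(\kappa(I_q))=\infty$.
\item[(ii)] Let $n\ge3$ and $w<1/2$, and let $\tilde G:(0,1]\to[0,\infty)$ satisfy $\tilde G(a)/G(a)\to0$ as $a\to0$. There is a stabilizing pattern with $\Delta=2$ in which every family of pairwise disjoint defected windows has $\sum_q\kappa(I_q)\,\tilde G(\kappa(I_q))<\infty$.
\end{enumerate}
In particular, the test $\sum_q\kappa(I_q)=\infty$ is exact for $n=2$, and it misses stabilizing patterns for all $n\ge3$ and $w<1/2$.
\end{thm}
\begin{proof}
(i) We use a Vitali-type selection. Fix $T$. To each $t\le T$ with $\kappa[t]>0$, assign the window
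\[
I_t=\big[\max\{0,t-D(\kappa[t])\},\,t\big).
\]
By~\eqref{eq:forget}, $\kappa[t]/2\le\kappa(I_t)\le\kappa[t]$. Scan these times in order of nonincreasing $\kappa[t]$, and select a time if its window is disjoint from those selected before.

Let $t$ be scanned but not selected. There is a selected $t^*$ with $\kappa[t^*]\ge\kappa[t]$ and $I_t\cap I_{t^*}\ne\emptyset$; choose one nearest to $t$. Since $D$ is nonincreasing, $|t-t^*|<D(\kappa[t])$, and hence
\begin{equation}
\kappa[t]\le2\rho^{|t-t^*|}.
\label{eq:near}
\end{equation}
We claim that no selected $u$ lies strictly between $t$ and $t^*$. If $t<u<t^*$, then $I_{t^*}$ contains $u-1\in I_u$, which is impossible. If $t^*<u<t$, then $I_t$ meets $I_u$, so $\kappa[u]<\kappa[t]$ by the choice of $t^*$. Then $I_u$ starts no later than $I_t$ and contains $t^*-1\in I_{t^*}$, which is again impossible.

Consider a maximal interval of unselected times in $[0,T]$, and let $a$ be the largest value of $\kappa$ at the one or two adjacent selected times. (If nothing is selected, $\kappa$ vanishes on $[0,T]$.) By the claim, $\kappa\le a$ on this interval. By~\eqref{eq:near}, its times at distance more than $D(a)$ from the adjacent selected times contribute at most $Ca$ to $\sum_t\kappa[t]$. Its other times are covered by at most two subintervals to which Lemma~\ref{lem:local} applies. Each selected time is adjacent to at most two such maximal intervals, so
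\[
\sum_{t\le T}\kappa[t]\le C\sum_{t\text{ selected}}\kappa(I_t)\,G(\kappa(I_t)).
\]
The same argument applies to the pattern restarted at any $\tau$. By Theorem~\ref{thm:main} and~\eqref{eq:forget}, $\sum_t\kappa(t,\tau)=\infty$. So after every $\tau$ there is a finite disjoint family whose sum is at least $1$. Taking such families one after another proves (i).

(ii) For $u\le a$ we have $G(u)\le G(a)(2+\ln(a/u))^n$, and so $uG(u)\le CaG(a)$. We can therefore choose $a_j$, $j\ge1$, small enough for Lemma~\ref{lem:block}, with $a_jG(a_j)\le1$ and
\[
\sup_{0<u\le a_j}u\tilde G(u)\le2^{-j}a_jG(a_j).
\]
For $j=1,2,\dots$, concatenate $\lceil1/(a_jG(a_j))\rceil$ copies of the block for $a_j$. The last layer of each block resets all values to zero. Group $j$ contributes at least $cw$ to $\sum_t\kappa[t]$, so the pattern is stabilizing.

A defected window whose last layer lies in a block of group $j$ has strength at most $a_j$, and it contains the first layer of that block. A disjoint family has at most one such window per block. Its sum is thus at most $\sum_j2\cdot2^{-j}<\infty$.

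Finally, $G\equiv1$ for $n=2$, and for $n\ge3$ we may take $\tilde G\equiv1$.
\end{proof}

\section{Robustness of Stability}\label{sec:robust}
We now turn to a single nominal model, with matrices $\bar P[t]$ and stubbornness $\bar e_i[t]=1-\bar\lambda_i[t]$. No assumption is made on it. An \emph{$r$-perturbation} is a TVFJ model with $\|P[t]-\bar P[t]\|\le r$ for all $t$. This is the class of perturbations considered in~\cite{AA}, where a sufficient bound on $r$ is given for exponentially stable nominal models.

Let $\mathcal U_i[t]$ be the set of $(u_0,\dots,u_n)$ such that
\begin{gather*}
0\le u_0\le\bar e_i[t],\qquad0\le u_j\le\bar p_{ij}[t]\quad(j\in\mathcal V),\\
u_0+2\sum_{j\in\mathcal V}u_j\le r .
\end{gather*}
Define $\mathbf z[0]=\mathbf 0$ and
\[
z_i[t+1]=\min_{\mathbf u\in\mathcal U_i[t]}\Big\{\bar e_i[t]-u_0+\sum_{j\in\mathcal V}(\bar p_{ij}[t]-u_j)z_j[t]\Big\}.
\]
This is the exposure that remains when each row loses its most useful weight, within a budget $r$.

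\begin{thm}\label{thm:robust}
Let $r\in(0,1]$. All $r$-perturbations of the nominal model are AS if and only if $\sum_t\min_iz_i[t]=\infty$.
\end{thm}
\begin{proof}
A choice of $\mathbf u\in\mathcal U_i[t]$ for every $i$ and $t$ defines a floor, which we call a \emph{trimming}:
\[
\ell_{ij}=\bar p_{ij}-u_j,\quad e_i=\bar e_i-u_0,\quad f_i=u_0+\sum_{j\in\mathcal V}u_j .
\]
By induction, every trimming has $\mathbf h(t,0)\ge\mathbf z[t]$. Equality holds for a trimming made of minimizers.

Suppose that the series converges. By Theorem~\ref{thm:floor}, some model compatible with the minimizing trimming is not AS. Each of its rows satisfies
\[
\sum_j|p_{ij}-\bar p_{ij}|\le\sum_j(p_{ij}-\ell_{ij})+\sum_{j\in\mathcal V}u_j\le f_i+\sum_{j\in\mathcal V}u_j\le r ,
\]
so it is an $r$-perturbation.

Suppose that the series diverges, and take any $r$-perturbation. If a row sum of $P[t]$ is below the nominal one, raise entries with $p_{ij}<\bar p_{ij}$ toward $\bar p_{ij}$ until the sums agree. This does not decrease $\Phi$ or increase the distance to $\bar P[t]$. So we may assume that, in each row,
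\[
u_0:=\sum_j(p_{ij}-\bar p_{ij})\in[0,\bar e_i].
\]
Put $u_j=\max\{\bar p_{ij}-p_{ij},0\}$. Then $u_0+2\sum_{j\in\mathcal V}u_j=\sum_j|p_{ij}-\bar p_{ij}|\le r$, and the model is compatible with this trimming.

Since $\bar e_i+2\sum_j\bar p_{ij}\ge1\ge r$, we can increase each $\mathbf u$ within $\mathcal U_i[t]$ until $u_0+2\sum_{j\in\mathcal V}u_j=r$. The model remains compatible, and now $\lb[t]\ge\min_if_i[t]\ge r/2$. As $\eta[t]\ge\min_iz_i[t]$, Theorem~\ref{thm:floor} shows that the model is AS.
\end{proof}

The robustness radius of the nominal model is therefore the supremum of those $r$ for which the series diverges, and it is zero if there are none. In terms of defected windows, we obtain the following.

\begin{cor}\label{cor:robust}
\begin{enumerate}
\item[(i)] If the nominal model contains, at thresholds $(\epsilon,w)$, a pattern with $\Gamma=\infty$, then all $r$-perturbations with $0<r<\min\{\epsilon,w,\frac12\}$ are AS.
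\item[(ii)] Suppose that all $r$-perturbations are AS for some $r\in(0,1]$, and put $\alpha=r/(2n+1)$. Then the pattern that marks all nominal stubbornness values and edge weights of size at least $\alpha$ has $\Gamma\ge1/(1-\alpha)>1$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Let $\epsilon_0=\min\{\epsilon,\frac12\}$. Compute the path counts with $w'=(w-r)/2$, which satisfies $w'\Delta<1$. If $\bar e_i[t]\ge\epsilon_0$, then $z_i[t+1]\ge\epsilon_0-r$. Otherwise $i\notin\mathcal S[t]$ and $\bar\lambda_i[t]\ge\frac12$, so $\bar p_{ij}[t]-u_j\ge w'$ on marked edges. By induction, $z_i[t]\ge(\epsilon_0-r)\kappa_i(t,0)$. The series diverges by Corollary~\ref{cor:count} and Theorem~\ref{thm:main}.

(ii) The choice $u_0=\min\{\bar e_i,\alpha\}$, $u_j=\min\{\bar p_{ij},\alpha\}$ is a trimming, so $\sum_t\eta[t]=\infty$ by Theorem~\ref{thm:robust}. It has $\|L[t]\|\le1-\alpha$, and its positive entries are marked. Hence $\eta(t,\tau)=0$ unless $[\tau,t)$ is defected. The count in the proof of Corollary~\ref{cor:count} now gives
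\[
\sum_t\eta[t]\le\sum_\delta\delta\,\nu(\delta)(1-\alpha)^{\delta-1}.
\]
This forces $\Gamma\ge1/(1-\alpha)$.
\end{proof}

\begin{rem}
Part (i) covers the semi-periodic networks of~\cite{AA}, in which every window of length $p$ is a DTG. The radius obtained there is at most $\epsilon w^p/p$, for exponential stability. The radius in (i), for asymptotic stability, does not depend on $p$. Part (ii) shows that infinitely many DTGs, although not sufficient for stability, are necessary for robust stability.
\end{rem}

\section{Conclusion}\label{sec:concl}
We replaced the recurrence of defected temporal graphs by a series of temporal path counts. This gives:
\begin{enumerate}
\item an \emph{exact stability criterion} for patterns with $w\Delta<1$, with two-sided decay bounds;
\item a \emph{threshold-free form} of the criterion, in terms of the number of short defected windows;
\item a bound on the \emph{loss of window-based tests}, of optimal order for $w<1/2$; and
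\item the \emph{exact robustness radius} of an arbitrary TVFJ model.
\end{enumerate}
Two cases remain open. The two series of Theorem~\ref{thm:floor} need not agree when some rows are fully specified and others are not, as can happen when $w\Delta=1$. Also, a pattern cannot record that an edge is absent. A criterion that used such information would connect these results with those based on reciprocity.

\end{document}
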